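# A Short Proof of Regional Stabilization for the Age-Structured Predator-Prey PDE with Both Species Harvested

Claude

*Autonomous unpublished manuscript*

**Abstract.** An age-structured predator-prey model with a common dilution input can be written as two ordinary differential equations (ODEs) driven by two integral delay equations (IDEs). Under a condition on the birth kernels and a lower bound on the feedback gain, the main theorem of Veil, Krstić, Karafyllis, Diagne and Sawodny gives explicit invariant sets on which the dilution stays positive and the state converges. We give a short, self-contained proof of this theorem with the same sets and constants. A maximum principle bounds the IDE states by two explicit exponentials. One scalar differential inequality then gives all four conclusions, with exponential decay throughout the invariant sets.

The same estimates apply to those authors' second, always positive feedback. Under their kernel and gain conditions, with positive gains, we show that it stabilizes the full ODE-IDE system globally. The invariance of level sets asserted for this second feedback can fail as stated, and we prove it under one additional inequality.

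## I. Introduction

In a bioreactor or an ecosystem, fertility and mortality depend on age, and harvesting often cannot distinguish one species from another. A controller must then regulate two interacting age profiles with one input, which should never become negative. Veil, Krstić, Karafyllis, Diagne and Sawodny [1] solved this problem for a predator and its prey. They design the feedback on a planar ODE. Their main result, [1, Theorem 2], shows that it also stabilizes the infinite-dimensional model and estimates the region of attraction. This paper simplifies the proof of that result.

### A. Related Work: Stability Proofs for Age-Structured Models

Karafyllis and Krstić [2] introduced the splitting of a **single population** into an ODE and an IDE. The kernel condition and the functional $G$ used below are also theirs.

For **two populations**, the proof in [1] rests on four items from [2]: Lemma 4.1, Corollary 4.6, the proof of Lemma 5.1, and inequality (A.43). It writes the IDE terms as logarithmic shifts of the ODE state and estimates the Dini derivative of a nonsmooth functional. It then passes from positive definiteness to a $\mathcal{KL}$ bound, and treats exponential stability separately near the origin.

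We know of no other proof of that theorem. The same scheme is applied to competing species in [3]. The robustness analysis in [4] concerns the planar ODE and refers to [1] for the passage to the full model. Strict control Lyapunov functions (CLFs) for predator-prey dynamics are studied in [5], and larger networks with one actuated species in [6].

### B. Contributions

Theorem 1 below contains all of [1, Theorem 2]. Its proof consists of the computation in Section III, Lemma 1, and the argument that follows that lemma. It uses no result from [1] or [2]. The Lyapunov functional is that of [1], since its level sets are part of the statement. Three observations shorten the analysis.

1. The functionals $G_i$ need not be differentiated. They lie below explicit exponentials, and substituting these gives a continuously differentiable majorant of the Lyapunov functional.
2. The perturbation is bounded linearly by $G_i$, directly from the definition. The logarithmic shifts are unnecessary.
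3. In terms of the gradient of the CLF, the dissipation is a sum of two squares. The resulting inequality $\dot U\le-2\alpha U$ gives invariance, positive dilution, the $\mathcal{KL}$ bound and exponential stability together.

The decay estimate in Lemma 1, and the idea of modifying the kernel by a conserved quantity, come from [2]. We prove the estimate by a first-crossing argument of the usual Razumikhin type [8].

We also treat the companion result [1, Theorem 4] on the positive feedback. Theorem 2 proves its positivity and stability conclusions on the whole state space, although [1] regards a global result as unattainable. The proof combines a bound on the predator with a standard argument for cascades with integrable perturbations [9], [10]. The remaining conclusion, invariance of level sets, is false for some parameters. Proposition 1 gives a corrected version and a counterexample.

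*Organization.* Section II recalls the model, and Section III computes the derivative of the CLF. Section IV proves the main theorem. Sections V and VI, which that proof does not need, concern the positive feedback. Section VII concludes.

*Notation.* Throughout, $\{i,j\}=\{1,2\}$, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the maximum norm. The history of $\psi_i$ at time $t$ is $\psi_{i,t}(s)=\psi_i(t+s)$ for $s\in[-A,0]$. The class $\mathcal{KL}$ has its usual meaning. Statements from [1] follow its arXiv version.

## II. System Model

The densities $x_1(a,t)>0$ of the prey and $x_2(a,t)>0$ of the predator, at age $a\in[0,A]$, satisfy

$$
\begin{aligned}
(\partial_t+\partial_a)x_1&=-\Big[\mu_1(a)+u(t)+\int_0^A g_1(s)x_2(s,t)\,ds\Big]x_1,\\
(\partial_t+\partial_a)x_2&=-\Big[\mu_2(a)+u(t)+\Big(\int_0^A g_2(s)x_1(s,t)\,ds\Big)^{-1}\Big]x_2,\\
x_i(0,t)&=\int_0^A k_i(a)x_i(a,t)\,da .
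\end{aligned}\tag{1}
$$

Here $u$ is the dilution. The functions $\mu_i,k_i,g_i$ are nonnegative and integrable, with positive integrals.

### A. Steady State

Let $\zeta_i$ be the number for which $\tilde k_i(a)=k_i(a)e^{-\int_0^a(\mu_i+\zeta_i)}$ has integral one, and put $K_i(a)=\int_a^A\tilde k_i$. Fix a setpoint $0<u^*<\min(\zeta_1,\zeta_2)$ and define $\lambda_1,\lambda_2>0$ by

$$
\zeta_1=u^*+\lambda_2,\qquad \zeta_2=u^*+1/\lambda_1. \tag{2}
$$

The equilibrium profiles are $x_i^*(a)=x_i^*(0)e^{-\int_0^a(\mu_i+\zeta_i)}$, scaled so that $\bar g_j=g_jx_i^*/\lambda_i$ has integral one.

### B. System Transformation

Following [1], [2], write

$$
x_i(a,t)=x_i^*(a)e^{\eta_i(t)}\big(1+\psi_i(t-a)\big),\qquad
e^{\eta_i}=\frac{\int_0^AK_i\,x_i/x_i^*\,da}{\int_0^AK_i\,da}. \tag{3}
$$

Abbreviate

$$
p=\frac{e^{-\eta_1}}{\lambda_1},\qquad q=\lambda_2e^{\eta_2},\qquad y_i(t)=\int_0^A\bar g_j(a)\psi_i(t-a)\,da .
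$$

In these variables the model is

$$
\dot\eta_1=\zeta_1-u-q(1+y_2),\qquad \dot\eta_2=\zeta_2-u-\frac{p}{1+y_1}, \tag{4}
$$

$$
\psi_i(t)=\int_0^A\tilde k_i(a)\psi_i(t-a)\,da . \tag{5}
$$

The state space is $\mathbb R^2\times\mathcal S$, where $\mathcal S=\mathcal S_1\times\mathcal S_2$ and $\mathcal S_i$ consists of the continuous functions $\chi:[-A,0]\to(-1,\infty)$ with

$$
\chi(0)=\int_0^A\tilde k_i(a)\chi(-a)\,da,\qquad \int_0^AK_i(a)\chi(-a)\,da=0 .
$$

As in [1], the theorems are statements about system (4), (5).

## III. Feedback with Unrestricted Dilution

Let $\varepsilon>0$ and $m=1+\varepsilon$. The CLF of [1] is a weighted Volterra function (compare [7]):

$$
V_1(\eta)=\frac1{\lambda_1}\big(e^{-\eta_1}-1+\eta_1\big)+m\lambda_2\big(e^{\eta_2}-1-\eta_2\big).
$$

It is positive definite and radially unbounded. Put

$$
\xi=\nabla V_1=\big(1/\lambda_1-p,\ m(q-\lambda_2)\big),\qquad \varphi=\xi_1+\xi_2,\qquad
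d=\Big(-qy_2,\ \frac{py_1}{1+y_1}\Big).
$$

By (2), equations (4) read $\dot\eta_1=u^*-u-\xi_2/m+d_1$ and $\dot\eta_2=u^*-u+\xi_1+d_2$. Hence, for any input,

$$
\dot V_1=(u^*-u)\varphi+\frac{\varepsilon}{m}\xi_1\xi_2+\xi\cdot d. \tag{6}
$$

The first feedback of [1] is

$$
u=u^*+\beta\varphi,\qquad \beta>\beta^*:=\frac{\varepsilon}{4m}. \tag{7}
$$

It gives $\dot V_1=-F(\xi)+\xi\cdot d$, where

$$
F(\xi)=(\beta-\beta^*)(\xi_1+\xi_2)^2+\beta^*(\xi_1-\xi_2)^2\ \ge\ \nu|\xi|^2,\qquad \nu:=2\min(\beta-\beta^*,\beta^*). \tag{8}
$$

The theorem of [1] is stated with the constant

$$
\gamma_\circ=\frac{m}{2\lambda_{\min}(Q)},\qquad
Q=\begin{bmatrix}\beta&\varepsilon/2-\beta m\\ \varepsilon/2-\beta m&\beta m^2\end{bmatrix}.
$$

Note that $z^\top Qz=F(z_1,-mz_2)$. This equals $2\nu$ at one of the vectors $z=(1,\pm1/m)$, and both have $|z|>1$. So $0<\lambda_{\min}(Q)<2\nu$, and therefore

$$
4\nu\gamma_\circ>1. \tag{9}
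$$

We need nothing else about $Q$ or $\gamma_\circ$.

## IV. Stability with Nonzero $\psi$

**Assumption 1** (birth kernel [1], [2]). There are $\kappa_i>0$ with $\int_0^A|\tilde k_i-\kappa_iK_i|\,da<1$.

A positive normalizing factor in [1] has been absorbed into $\kappa_i$. Fix any $\sigma_i>0$ with $\int_0^A|\tilde k_i-\kappa_iK_i|e^{\sigma_ia}\,da<1$, and define

$$
G_i(\chi)=\frac{\max_{a\in[0,A]}|\chi(-a)|e^{\sigma_i(A-a)}}{1+\min(0,\min\chi)},\qquad
h(s)=\int_0^s\frac{(e^z-1)^2}{z}\,dz, \tag{10}
$$

$$
V(\eta,\psi)=V_1(\eta)+\sum_i\frac{\gamma_i}{\sigma_i}h\big(G_i(\psi_i)\big),\qquad
\Omega_c=\{(\eta,\psi)\in\mathbb R^2\times\mathcal S: V\le c\}.
$$

Along a solution, write $G(t)=(G_1(\psi_{1,t}),G_2(\psi_{2,t}))$.

**Theorem 1.** *Let Assumption 1 hold, and let $\varepsilon>0$, $\beta>\beta^*$, $\gamma_1>\gamma_\circ/\lambda_1^2$ and $\gamma_2>\gamma_\circ\lambda_2^2$. Consider (4), (5) under the feedback (7). Call $c>0$ admissible if $\Omega_c$ is contained in*

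$$
\mathcal D=\{(\eta,\psi)\in\mathbb R^2\times\mathcal S:\ \gamma_\circ p^2\le\gamma_1,\ \ \gamma_\circ q^2\le\gamma_2,\ \ u^*+\beta\varphi>0\}.
$$

*There are $M,\alpha>0$ such that the following hold.*

1. *For every admissible $c$, solutions starting in $\Omega_c$ exist for all $t\ge0$ and remain in $\Omega_c$.*
2. *Along these solutions, $u(t)>0$ for all $t\ge 0$.*
3. *Along these solutions, $|(\eta(t),G(t))|\le Me^{-\alpha t}|(\eta(0),G(0))|$ for all $t\ge0$.*
4. *All small $c>0$ are admissible, and the origin is locally exponentially stable in the norm $|\eta|+\|\psi_1\|_\infty+\|\psi_2\|_\infty$.*

The first two constraints in $\mathcal D$ say that $\eta_1\ge-\ln(\lambda_1\sqrt{\gamma_1/\gamma_\circ})$ and $\eta_2\le\ln(\sqrt{\gamma_2/\gamma_\circ}/\lambda_2)$, so $\mathcal D$ is exactly the set in [1]. Item 3 is the $\mathcal{KL}$ estimate of [1] with $\theta_0(s,t)=Mse^{-\alpha t}$.

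**Lemma 1.** *Under Assumption 1, for each $\psi_{i,0}\in\mathcal S_i$, equation (5) has a unique continuous solution on $[-A,\infty)$. For all $t\ge0$ it satisfies $\psi_{i,t}\in\mathcal S_i$ and*

$$
G_i(\psi_{i,t})\le r_i(t):=e^{-\sigma_it}G_i(\psi_{i,0}).
$$

*Proof.* Drop the index. Existence and uniqueness follow from the contraction principle on successive intervals of a fixed length $T>0$ with $\int_0^T\tilde k<1$.

Suppose that $w\ge0$, $\int_0^Aw\le1$, and a continuous function $f$ satisfies $f(t)\le\int_0^Aw(a)f(t-a)\,da$ for $t\ge0$. Then

$$
f\le\max\Big(0,\ \max_{[-A,0]}f\Big). \tag{11}
$$

Indeed, at the first time that $f$ reached a higher level $L$, the integral would be smaller than $L$.

Apply (11) with $f=-\psi$ and $w=\tilde k$. It shows that $\psi>-1$ and that the denominator of $G(\psi_t)$ is at least its initial value.

Next, the quantity

$$
\int_0^AK(a)\psi(t-a)\,da=\int_0^A\tilde k(a)\int_{t-a}^t\psi(s)\,ds\,da
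$$

has derivative zero by (5), so it remains zero. Thus $\psi_t\in\mathcal S$, and (5) also holds with $\tilde k-\kappa K$ in place of $\tilde k$. We may therefore apply (11) with $f(t)=e^{\sigma t}|\psi(t)|$ and $w=|\tilde k-\kappa K|e^{\sigma a}$. The numerator of $G(\psi_t)$ equals $e^{\sigma(A-t)}\max_{[t-A,t]}f$, so it is at most $e^{-\sigma t}$ times its initial value. ∎

*Proof of Theorem 1.* By Lemma 1, the $y_i$ are continuous and exceed $-1$, so (4) has a unique maximal solution. Each $y_i$ is an average of $\psi_{i,t}$. Hence $|y_i|$ is at most the numerator of $G_i$, while both $1$ and $1+y_i$ are at least its denominator. Lemma 1 gives

$$
|d_1|\le qr_2,\qquad |d_2|\le pr_1. \tag{12}
$$

Replace $G$ by $r=(r_1,r_2)$ in $V$, and set

$$
U=V_1(\eta)+\sum_i\frac{\gamma_i}{\sigma_i}h(r_i),\qquad E=\sum_i\gamma_i(e^{r_i}-1)^2\ \ge\ \sum_i\gamma_ir_i^2 .
$$

Since $h$ is increasing and $\dot r_i=-\sigma_ir_i$, the function $U$ is $C^1$ in time and

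$$
V\le U,\qquad V(0)=U(0),\qquad \dot U=\dot V_1-E. \tag{13}
$$

Let $c$ be admissible. Whenever $U\le c$, the state lies in $\Omega_c\subset\mathcal D$, so (12) gives $\gamma_\circ|d|^2\le E$. By (8) and the arithmetic-geometric mean inequality,

$$
\dot U\le-\nu|\xi|^2+|\xi|\sqrt{E/\gamma_\circ}-E\le-\Big(1-\frac1{\sqrt{4\nu\gamma_\circ}}\Big)\big(\nu|\xi|^2+E\big). \tag{14}
$$

The first factor in parentheses is positive by (9).

Both $U$ and $\nu|\xi|^2+E$ are sums of terms $s^2\omega(s)$, one for each coordinate $s$ of $(\eta,r)$, with each $\omega$ continuous and positive. On a bounded set, both therefore lie between positive multiples of $|(\eta,r)|^2$. The sets $\{U\le c\}$ with admissible $c$ lie in one bounded set, because $U$ is radially unbounded and $c<V_1(\bar\eta)$ for any fixed $(\bar\eta,0)\notin\mathcal D$. So (14) yields an $\alpha>0$, independent of $c$, with

$$
\dot U\le-2\alpha U\qquad\text{whenever } U\le c .
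$$

In particular, $U$ cannot cross the level $c$ upward. For a solution starting in $\Omega_c$, it follows that $\eta$ is bounded, the solution exists for all $t\ge0$, and

$$
V(t)\le U(t)\le e^{-2\alpha t}U(0)\le c .
$$

This proves item 1, and item 2 follows from $\Omega_c\subset\mathcal D$. Item 3 follows because $U$ is comparable to $|(\eta,r)|^2$, $G_i\le r_i$, and $G(0)=r(0)$.

Finally, the inequalities defining $\mathcal D$ are strict at $\eta=0$, so small $c$ are admissible. By (10), $\|\chi\|_\infty\le G_i(\chi)$ always, and $G_i(\chi)\le2e^{\sigma_iA}\|\chi\|_\infty$ when $\|\chi\|_\infty\le1/2$. Thus $\Omega_c$ is a neighborhood of the origin in the state space, and item 3 implies item 4. ∎

**Remark 1.** The proof works unchanged with any $\gamma_\circ>1/(4\nu)$. It also works with $h(s)=s^2/2$, for which $E=\sum_i\gamma_ir_i^2$. So neither the matrix $Q$ nor the exponential weight in (10) is needed to obtain a region of attraction.

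**Remark 2.** Item 3 also gives a $\mathcal{KL}$ estimate for $\ell=\max_{i,a}|\ln(x_i/x_i^*)|$, which measures the error in the original variables. Since $|\ln(1+s)|\le|s|/\min(1,1+s)$, we have $\ell\le2|(\eta,G)|$. Conversely, (3) gives $|\eta_i|\le\ell$ and $e^{-2\ell}\le1+\psi_i\le e^{2\ell}$, so $G_i\le e^{\sigma_iA+2\ell}(e^{2\ell}-1)$.

## V. Global Stabilization with Positive Dilution

The second feedback of [1] is

$$
u=u^*+\frac\varepsilon m\xi_2+b\varphi,\qquad b=\frac{\beta}{\sqrt{\delta^2+\min(0,\varphi)^2}}, \tag{15}
$$

with gains satisfying, as in [1, Theorem 4],

$$
\varepsilon,\beta,\delta>0,\qquad \varepsilon\lambda_2+\beta<u^*. \tag{16}
$$

Relations (12) and (13) do not depend on the feedback, and (6) becomes

$$
\dot V_1=-\frac\varepsilon m\xi_2^2-b\varphi^2+\xi\cdot d. \tag{17}
$$

**Theorem 2.** *Let Assumption 1 and (16) hold. Every solution of (4), (5), (15) starting in $\mathbb R^2\times\mathcal S$ exists for all $t\ge0$ and has $u(t)>0$. For each $R>0$ there are $M_R,\alpha_R>0$ such that*

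$$
|(\eta(t),G(t))|\le M_Re^{-\alpha_Rt}|(\eta(0),G(0))|\qquad\text{if } |(\eta(0),G(0))|\le R. \tag{18}
$$

*In particular, $|(\eta,G)|$ satisfies a $\mathcal{KL}$ estimate on the whole state space, and the origin is locally exponentially stable in the norm of Theorem 1.*

*Proof.* Below, $C$ denotes constants that depend on the initial state only through $R$. Put $\sigma=\min(\sigma_1,\sigma_2)$.

Since $b\varphi>-\beta$ and $\xi_2/m=q-\lambda_2$, condition (16) gives $u>\varepsilon q>0$. By (4), $\dot q\le q(\zeta_2-\varepsilon q)$, so $q\le\max(q(0),\zeta_2/\varepsilon)\le C$. Hence also $|\xi_2|\le C$.

The inequality $2s\le e^s$ gives $p\le2V_1+2/\lambda_1$. By (12) and (17),

$$
\dot V_1\le|\xi_1|qr_2+|\xi_2|pr_1\le C(1+p)|r|\le C(1+V_1)e^{-\sigma t}.
$$

Integration bounds $\ln(1+V_1)$. So the solution is global, and $\eta$ stays in a compact set determined by $R$.

On that set, $b$ has a positive lower bound and $|d|\le C|r|$. Moreover, $V_1$, $|\xi|^2$ and $\xi_2^2+\varphi^2$ are all comparable to $|\eta|^2$. Young's inequality in (17) now gives

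$$
\dot V_1\le-2\alpha_RV_1+Ce^{-2\sigma t}|r(0)|^2
$$

for some $\alpha_R\in(0,\sigma)$. Integrating and using Lemma 1 proves (18).

Choose positive continuous functions $M(s)$, nondecreasing, and $\alpha(s)$, nonincreasing, such that $M(s)\ge M_n$ and $\alpha(s)\le\alpha_n$ on $[n-1,n]$ for every integer $n\ge1$. Then $sM(s)e^{-\alpha(s)t}$ is the required $\mathcal{KL}$ function. Local exponential stability follows as in Theorem 1. ∎

## VI. Invariant Level Sets with Positive Dilution

In [1, Theorem 4], the constants are chosen with

$$
0<\varpi<\frac\beta\delta,\qquad \gamma_1>\frac{2m}{\varepsilon\lambda_1^2},\qquad \gamma_2>\frac{2m\lambda_2^2}{\varepsilon}+\frac1\varpi. \tag{19}
$$

Invariance is asserted there for every $\Omega_c$ contained in a set which, in our notation, is

$$
\overline{\mathcal D}=\Big\{(\eta,\psi):\ \frac{2m}\varepsilon p^2\le\gamma_1,\quad \frac{2m}\varepsilon q^2+\frac1\varpi\le\gamma_2,\quad b>\varpi\Big\}.
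$$

The derivation in [1] drops a factor $q^2$ from the term containing $1/\varpi$. By Theorem 2 this does not affect convergence, but it does affect invariance.

**Proposition 1.** *Consider (4), (5), (15) under Assumption 1, (16) and (19), and let $c>0$. If $\Omega_c\subset\overline{\mathcal D}$ and $q^2\le3\varpi\gamma_2$ on $\Omega_c$, then $\Omega_c$ is positively invariant. The additional inequality is automatic when $\varpi\ge\varepsilon/(6m)$. In general it cannot be omitted.*

*Proof.* By (13), it suffices to show that $\dot U<0$ whenever $U=c$. If $r=0$, then $d=0$ and $\eta\ne0$, so this follows from (17). If $r\ne0$, write $\xi\cdot d=\varphi d_1+\xi_2(d_2-d_1)$. Completing the squares in (17) and using (12),

$$
\dot V_1\le\frac{d_1^2}{4\varpi}+\frac m{2\varepsilon}(d_1^2+d_2^2)\le\frac{\gamma_1}4r_1^2+\Big(\gamma_2-\frac1{4\varpi}\Big)r_2^2<E .
$$

This proves invariance. On $\overline{\mathcal D}$ we have $q^2\le\varepsilon\gamma_2/(2m)$, which gives the second assertion.

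For the last assertion, take $A=1$, $\tilde k_i\equiv1$, $\kappa_i=1$ and $\sigma_i=1/2$. These are allowed because $\int_0^1ae^{a/2}\,da<1$. Choose a continuous $\chi\not\equiv0$ on $[-1,0]$ that vanishes at $0$ and on $[-1,-1/2]$, with

$$
\int_0^1\chi(-a)\,da=\int_0^1(1-a)\chi(-a)\,da=0 .
$$

Since $\chi$ takes negative values, after scaling it we can choose a continuous probability density $\bar g_1$ with $\int_0^1\bar g_1(a)\chi(-a)\,da=-1$. Put

$$
N=\max_a|\chi(-a)|e^{(1-a)/2},\qquad \lambda_2=4N .
$$

Fix $\lambda_1,\varepsilon,\beta>0$, then $u^*$ as in (16) and $\gamma_1$ as in (19). With $\zeta_i$ given by (2), these data arise from (1) with $\mu_i\equiv1$, $k_i=e^{(1+\zeta_i)a}$, $g_1=\bar g_1e^{(1+\zeta_2)a}$ and $g_2\equiv1$.

Set $b_0=\beta/\delta$, $\varpi=b_0/2$ and $\gamma_2=2m\lambda_2^2/\varepsilon+3/b_0$, so that (19) holds. Take $\delta$ so large that $\gamma_2<4/b_0$. For small $\tau>0$, start from the state with

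$$
\psi_{1,0}=0,\qquad \psi_{2,0}=\tau\chi,\qquad \xi=\big(\lambda_2\tau/(2b_0),\ 0\big).
$$

For $t\le1/2$, the window $[t-1,t]$ contains the support of $\chi$. The numerator and denominator bounds in the proof of Lemma 1 are then equalities, so $V=U$ on $[0,1/2]$. At $t=0$ we have $b=b_0$, $d=(\lambda_2\tau,0)$ and $r=(0,N\tau+O(\tau^2))$. By (13) and (17),

$$
\dot V(0)=\Big(\frac4{b_0}-\gamma_2\Big)N^2\tau^2+O(\tau^3)>0 .
$$

So the solution leaves $\Omega_c$ for $c=V(0)$. Yet $\Omega_c\subset\overline{\mathcal D}$ for small $\tau$, because the inequalities defining $\overline{\mathcal D}$ are strict at $\eta=0$. ∎

## VII. Conclusion

The IDEs in this model are not influenced by the ODEs, so their effect can be bounded in advance by two decaying exponentials. The main theorem of [1] then reduces to the condition $4\nu\gamma_\circ>1$ and one scalar differential inequality. The positive feedback also bounds the predator, and under Assumption 1 and (16) this makes its stabilization of the full model global. The same reduction may be useful for other networks whose age profiles evolve autonomously, such as those in [3] and [6].

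## References

[1] C. Veil, M. Krstić, I. Karafyllis, M. Diagne, and O. Sawodny, "Stabilization of predator-prey age-structured hyperbolic PDE when harvesting both species is inevitable," *IEEE Trans. Automat. Control*, vol. 71, pp. 123–138, 2026. arXiv:2410.06823.

[2] I. Karafyllis and M. Krstić, "Stability of integral delay equations and stabilization of age-structured models," *ESAIM Control Optim. Calc. Var.*, vol. 23, pp. 1667–1714, 2017. arXiv:1609.09437.

[3] C. Veil, M. Krstić, P. McNamee, and O. Sawodny, "Stabilization of age-structured competing populations," arXiv:2507.23013, 2025.

[4] M. Krstić, I. Karafyllis, L. Bhan, and C. Veil, "Lotka-Sharpe neural operators for control of population PDEs," arXiv:2604.03892, 2026.

[5] M. Krstić, "Asymmetry demystified: Strict CLFs and feedbacks for predator-prey interconnections," arXiv:2602.21594, 2026.

[6] M. Bargo and Y. Simporé, "Stabilization by harvesting in age-structured trophic networks," arXiv:2509.02704, 2025.

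[7] B. S. Goh, "Global stability in many-species systems," *Amer. Naturalist*, vol. 111, pp. 135–143, 1977.

[8] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*. Springer, 1993.

[9] M. Janković, R. Sepulchre, and P. V. Kokotović, "Constructive Lyapunov stabilization of nonlinear cascade systems," *IEEE Trans. Automat. Control*, vol. 41, pp. 1723–1735, 1996.

[10] E. Panteley and A. Loría, "Growth rate conditions for uniform asymptotic stability of cascaded time-varying systems," *Automatica*, vol. 37, pp. 453–460, 2001.
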